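# Polynomial Learning of High-Dimensional Distribution Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Belkin and Sinha proved that, in a fixed dimension, every family of distributions with polynomial moments can be learned in polynomial time. In high dimension they treated Gaussian mixtures, and later work has also proceeded one family at a time. We prove a general theorem in high dimension. Consider any polynomial family that is parametrized by a fixed number of scalars, vectors, symmetric matrices and higher symmetric tensors, and is closed under linear maps. Its parameters can be learned in $\mathbb R^n$, up to equality of moments, in deterministic polynomial time. Entrywise accuracy $\epsilon$ takes $\mathrm{poly}(1/\epsilon)\log n$ samples, of which a $\mathrm{poly}(\epsilon)$ fraction may be corrupted. No separation, genericity or identifiability is assumed.

The proof rests on a Łojasiewicz inequality whose constants do not depend on the dimension. Tensors that nearly satisfy a fixed system of polynomial identities are polynomially close to tensors that satisfy it exactly.

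We extend the theorem to families with analytic characteristic functions, which may have no moments, and to families with boundedly many parameters per coordinate. We also show that closure under coordinate projections alone is not enough: the sample size can then be doubly exponential in $n$.

## 1 Introduction

A statistical model is useful only if its parameters can be recovered with a reasonable amount of data and computation. The dependence of these costs on the dimension $n$ has been studied most closely for Gaussian mixtures, beginning with Dasgupta [8]. Separation assumptions were removed for two components by Kalai, Moitra and Valiant [16], and for any fixed number by Belkin and Sinha [4] and by Moitra and Valiant [20].

Hardt and Price [14] later obtained optimal entrywise bounds for two components, with a sample size logarithmic in $n$. Algorithms for Gaussian mixtures that tolerate corruptions were given in [2, 19]. There are separate algorithms for other models, such as mixtures of product distributions [12] and location mixtures of heavy-tailed distributions [17].

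| Work | Dimension | Families |
|---|---|---|
| Belkin–Sinha [4] | fixed | all polynomial families |
| Belkin–Sinha [4], Moitra–Valiant [20] | arbitrary | Gaussian mixtures |
| Bakshi et al. [2], Liu–Moitra [19] | arbitrary | Gaussian mixtures, with corruptions |
| Feldman–O'Donnell–Servedio [12] | arbitrary | mixtures of discrete products |
| Kalavasis et al. [17] | arbitrary | certain spherical location mixtures |
| **This paper** | arbitrary | all linearly closed polynomial or analytic families; all coordinatewise families |

*Table 1. Some polynomial-time results without separation assumptions. The specialized results give further guarantees for their own families, which ours do not imply.*

The first row of Table 1 differs from the other earlier results. It derives learnability from one algebraic property, namely that the moments are polynomials in the parameters. However, its exponent depends on the number of parameters, so it gives no polynomial bound as $n$ grows. Belkin and Sinha overcame this for Gaussian mixtures by assembling the parameters from low-dimensional projections, a property they called *polynomial reducibility*. This leaves the question of which polynomial families remain learnable in high dimension.

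The reductions in [4, 20] use the fact that a well-chosen projection of a Gaussian mixture determines its own parameters up to a permutation. General families offer nothing similar. For example, let $X$ be Gaussian with random covariance $\Sigma_0+\sum_{a\le s}Z_a\Sigma_a$, where $Z$ is uniform on a sphere. The projection onto $u$ reveals only $u^\top\Sigma_0u$ and $\sum_a(u^\top\Sigma_au)^2$. To learn this model one must write a noisy quartic as a sum of $s$ squares. Algorithms for related decomposition problems assume random or generic input [1].

In this paper we show that **every polynomial family closed under linear maps is learnable in polynomial time in high dimension**. If the entries of the parameters are bounded by $B$, then $(B/\epsilon)^C\log(2n/\delta)$ samples give entrywise accuracy $\epsilon$ with probability $1-\delta$. The constant $C$ depends only on the family. Examples include Gaussian, skew-normal, variance-gamma and Gram–Charlier laws, Gaussians whose mean and covariance depend polynomially on a latent variable, and mixtures and independent sums of these (Appendix A).

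The main tool is a quantitative elimination procedure, which draws on three earlier ideas.

- The step of shifting the origin and solving for a form of top degree comes from Draisma's proof of topological Noetherianity [10]. It was developed for exact equations in [6, 7].
- The use of a hierarchy of scales is familiar from regularity lemmas, particularly those for polynomials of Gaussians [9, 18].
- Decomposing a polynomial by regularizing and then discarding the free pieces follows Bhattacharyya's exact algorithm over finite fields [5].

The dimension-free Łojasiewicz inequality, the worst-case algorithm for noisy real decompositions, and the learning theorems are, to our knowledge, new.

**Brief outline of the paper.**

**Section 2.** We define linearly closed families and state the elimination result, Proposition 2.4. From it we derive the Łojasiewicz inequality (Theorem 2.6), an algorithm that inverts the moment map (Theorem 2.8), and the main result (Theorem 2.9). The algorithm searches for parameters among polynomials in boundedly many slices of the estimated moment tensors. Thus a form of polynomial reducibility holds for all these families.

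**Section 3.** We recover the Gaussian mixture theorem of [4] and properly learn mixtures with random covariances. We then treat heavy-tailed and coordinatewise families, and give the doubly exponential lower bound.

**Section 4** discusses limitations. The longer proofs are in the appendices.

## 2 Learning Linearly Closed Families

Throughout, the family is fixed, and constants may depend on it but never on $n$. We count arithmetic operations on real numbers. As in the grid search of [4], we assume that an $\eta$-net of a fixed compact semi-algebraic set can be listed in $\mathrm{poly}(1/\eta)$ operations. For analytic families, evaluating one of finitely many fixed analytic functions also counts as an operation.

### 2.1 Linearly Closed Families and Finite Sets of Moments

A *form* is a homogeneous polynomial on $\mathbb R^n$. A form $f$ of degree $j$ corresponds to a symmetric $j$-linear function $\tilde f$ with $f(u)=\tilde f(u,\dots,u)$. A mean vector is a linear form, and a covariance matrix is a quadratic form. For a finite spanning set $T\subset\mathbb R^n$ put
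$$\|f\|=\max_{v_1,\dots,v_j\in T}|\tilde f(v_1,\dots,v_j)|.$$
Unless stated otherwise $T$ is the standard basis, so $\|f\|$ is the largest absolute entry of the tensor. The norm of a tuple is the largest norm of a component.

Fix a compact semi-algebraic set $\Lambda\subset\mathbb R^p$ and positive integers $d_1,\dots,d_m$. Let $\Omega_n$ be the set of pairs $\theta=(\lambda,f)$, where $\lambda\in\Lambda$ and $f=(f_1,\dots,f_m)$ consists of forms on $\mathbb R^n$ of these degrees. We identify $\Omega_1$ with $\Lambda\times\mathbb R^m$.

**Definition 2.1.** Distributions $p_\theta$ on $\mathbb R^n$, given for $\theta\in\Theta_n\subset\Omega_n$ and $n\ge1$, form a *linearly closed polynomial family* if:

1. the one-dimensional members are determined by their moments, and their $j$-th moment is a polynomial $M_j(\lambda,y)$;
2. whenever $X\sim p_{(\lambda,f)}$ and $u\in\mathbb R^n$, we have $(\lambda,f(u))\in\Theta_1$ and $\langle u,X\rangle\sim p_{(\lambda,f(u))}$.

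Thus we need closure only under linear maps to the line. The set $\Theta_n$ of *valid* parameters is otherwise arbitrary.

Give each variable that stands for a form a weight equal to the degree of that form. A polynomial is *graded of degree $j$* if all its monomials have weight $j$. We have
$$\mathbb E\langle u,X\rangle^j=M_j(\lambda,f(u)).$$
Replacing $u$ by $su$ and comparing coefficients of $s^j$, we may assume that $M_j$ is graded of degree $j$ in $y$. Write $M_j(\theta)$ for the form on the right, which is defined for every $\theta\in\Omega_n$.

Write $\theta\sim\omega$ if $M_j(\theta)=M_j(\omega)$ for all $j$. For valid parameters this means $p_\theta=p_\omega$, by the Cramér–Wold theorem.

**Lemma 2.2.** There is an $N$, independent of $n$, such that $\theta\sim\omega$ whenever $M_j(\theta)=M_j(\omega)$ for all $j\le N$.

*Proof.* As in [4], the Hilbert basis theorem shows that the ideal generated by the polynomials $M_j(\lambda,y)-M_j(\lambda',y')$ is generated by the first $N$ of them. Substitute the forms of $\theta$ and $\omega$ for $y$ and $y'$. ∎

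We will work with a slightly more general object. A *system* is a finite tuple $M(\lambda,y)$ of graded polynomials in $y$ whose coefficients are real-analytic functions of $\lambda$ on a neighborhood of $\Lambda$. Components of degree zero are allowed. For a system, $\theta\sim\omega$ means $M(\theta)=M(\omega)$. The first $N$ moments form a system.

**Definition 2.3.** The *neighborhood* $\mathcal N(\theta,\epsilon)$ consists of the $\omega\in\Omega_n$ for which there are $\theta'\sim\omega'$ in $\Omega_n$ with
$$\|\theta-\theta'\|+\|\omega-\omega'\|<\epsilon .$$
The *radius of identifiability* $\mathscr R(\theta)$ is the supremum of the $r\ge0$ such that the open ball of radius $r$ about $\theta$ contains no two distinct equivalent points.

These are the definitions of [4], applied to $\Omega_n$. We use $\Omega_n$ because membership in $\Theta_n$ need not even be decidable. Corollaries 2.10 and 2.11 and Theorem 3.1 show how to return to true parameters and distributions.

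### 2.2 Elimination and a Dimension-Free Lower Bound

For a polynomial $\sum_\alpha h_\alpha Y^\alpha$ whose coefficients are numbers or forms, use the norm $\sum_\alpha\|h_\alpha\|$. The multilinear function of a product of forms is an average of products of the multilinear functions of the factors. Hence all our norms are submultiplicative.

Consequently, if $F$ is a real polynomial of ordinary degree at most $D$, and $a,b$ are tuples of norm at most $\beta$ with $\beta\ge1$, then
$$\|F(a)\|\le\beta^D\|F\|,\qquad\|F(a)-F(b)\|\le D\beta^D\|F\|\,\|a-b\|.\tag{1}$$

A *slice* of a form $g$ is a form $u\mapsto\tilde g(v_1,\dots,v_a,u,\dots,u)$ with $v_i\in T$ and $0\le a<\deg g$. Slicing does not increase the norm, and a slice of a slice is a slice.

In the next statement, $g$ represents known forms and $f$ unknown ones.

**Proposition 2.4 (Elimination).** Fix $D\ge1$, two lists of degrees in $\{1,\dots,D\}$, and a function $K:\mathbb Z_{\ge0}\to\mathbb Z_{\ge1}$. There is an integer $A\ge1$ such that the following holds for all $n$ and $T$.

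Let $g$ and $f$ be tuples of forms with these degrees and norm at most $1$, and let $0<\rho\le10^{-D^2}$. Then there exist

- a number $\tau\in[\rho^A,\rho]$,
- a tuple $g^*$ of slices of components of $g$, which includes $g$,
- forms $z=(z_1,\dots,z_r)$ of norm at most $1$ and degrees in $\{1,\dots,D\}$,
- a tuple $\Psi$ of real graded polynomials with $\deg\Psi_i=\deg f_i$,

such that $g^*$ and $z$ together have at most $A$ components, and:

**(a)** $\|\Psi\|\le1/\tau$ and $\|f-\Psi(g^*,z)\|\le\tau^{K(r)}$.

**(b)** If $F$ is real and graded of degree at most $D$, with $\|F\|\le1$ and $\|F(g,f)\|\le\rho^A$, then
$$\|F(g,\Psi(g^*,Y))\|\le\tau^{K(r)},$$
where $Y=(Y_1,\dots,Y_r)$ are indeterminates.

So $f$ is nearly a polynomial in slices of $g$ and some additional forms $z$. The additional forms are free: every sufficiently accurate relation between $g$ and $f$ survives when they are replaced by indeterminates. The proof is in Appendix B.

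We also need a standard fact, of the kind used for the lower bound in [4].

**Lemma 2.5.** Let $\Pi(\tau,\eta)$ be a first-order statement over the reals, built from semi-algebraic sets and from analytic functions restricted to compact semi-algebraic subsets of their domains. Suppose that for each $\tau\in(0,\frac12]$ it holds for some $\eta>0$, and that it remains true when $\tau$ increases or $\eta$ decreases. Then there is an integer $k\ge1$ such that $\Pi(\tau,\tau^k)$ holds for all $\tau\in(0,\frac12]$.

*Proof.* The function $\eta^*(\tau)=\sup\{\eta\le1:\Pi(\tau,\eta)\}$ is positive and nondecreasing. For polynomial data it is semi-algebraic, by the Tarski–Seidenberg theorem [3]. In general it is globally subanalytic [11]. In either case it is bounded below near zero by a power of $\tau$ [11]. Hence $\eta^*(\tau)>\tau^k$ on all of $(0,\frac12]$ for large $k$. ∎

**Theorem 2.6 (Dimension-free Łojasiewicz inequality).** For every system $F$ there is an integer $t\ge1$ such that the following holds for all $n$, $T$, $B\ge1$ and $0<\epsilon\le\frac12$. If $\theta=(\lambda,f)$ satisfies
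$$\|f\|\le B,\qquad\|F(\theta)\|\le(\epsilon/B)^t,$$
then some $\theta'\in\Omega_n$ satisfies $F(\theta')=0$ and $\|\theta-\theta'\|<\epsilon$.

*Proof.* Let $D$ bound all degrees. Dividing by a constant, assume that $\|F(\lambda,\cdot)\|\le1$ on $\Lambda$.

Fix $r$ and weights in $\{1,\dots,D\}$ for $Y_1,\dots,Y_r$. The graded tuples $\Psi(Y)$ of degrees $d_1,\dots,d_m$ form a finite-dimensional space. Let $\Pi(\tau,\eta)$ be the following statement.

> Whenever $\lambda\in\Lambda$, $\|\Psi\|\le1/\tau$ and $\|F(\lambda,\Psi(Y))\|\le\eta$, there is a pair $(\lambda',\Psi')$ within $\tau$ of $(\lambda,\Psi)$ with $\lambda'\in\Lambda$ and $F(\lambda',\Psi'(Y))=0$.

By compactness, for each $\tau$ this holds for some $\eta>0$. It has the required monotonicity, so Lemma 2.5 provides an exponent. Let $K(r)$ be the largest such exponent over the finitely many choices of weights. This function does not involve $n$ or $T$. Let $A$ be the corresponding constant of Proposition 2.4, with $g$ empty.

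Suppose first that $\|f\|\le1$ and $\|F(\theta)\|\le\rho^A$, where $\rho\le10^{-D^2}$. The proposition gives $\tau,z,\Psi$. By (b), we have $\|F(\lambda,\Psi(Y))\|\le\tau^{K(r)}$, so there is a pair $(\lambda',\Psi')$ as above. Put $\theta'=(\lambda',\Psi'(z))$. Then $F(\theta')=0$, and (a) gives
$$\|\theta-\theta'\|\le\tau^{K(r)}+\tau\le2\rho .$$

In general, replace $f_i$ by $B^{-d_i}f_i$. Since $F$ is graded, this preserves its zeros and does not increase $\|F(\theta)\|$. Undoing the scaling multiplies distances by at most $B^D$. Choose an integer $c\ge D+2$ with $2^{-c}\le10^{-D^2}$, and take $\rho=(\epsilon/B)^c$ and $t=cA$. Then $2\rho B^D<\epsilon$. ∎

Apply the theorem to the system $M(\theta)-M(\omega)$ on pairs of parameters, with $\epsilon^2\le\epsilon/2$ in place of $\epsilon$. This gives the following.

**Corollary 2.7 (Lower bound).** For every system $M$ there is an integer $t\ge1$, independent of $n$ and $T$, with this property for $B\ge1$ and $0<\epsilon\le\frac12$. If the forms of $\theta$ and $\omega$ have norm at most $B$ and $\|M(\theta)-M(\omega)\|\le(\epsilon/B)^t$, then $\omega\in\mathcal N(\theta,\epsilon)$.

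### 2.3 The Learning Algorithm

A grid search over $\Omega_n$ takes exponential time. Proposition 2.4 lets us search instead over the boundedly many coefficients of $\Psi$, with the free forms set to zero.

**Theorem 2.8 (Inversion).** For every system $M$ there are a constant $C$ and a deterministic algorithm with the following property. The algorithm receives $B\ge1$, $0<\epsilon\le\frac12$, and forms $g$ such that $\|g-M(\theta)\|\le(\epsilon/B)^C$ for some $\theta=(\lambda,f)$ with $\|f\|\le B$. In at most $(nB/\epsilon)^C$ operations it outputs a nonempty list contained in $\mathcal N(\theta,\epsilon)$. If $\epsilon\le\mathscr R(\theta)$, some member of the list is at distance less than $\epsilon$ from $\theta$.

*Proof.* Let $D$ bound all degrees, and let $\kappa\ge1$ bound $\|M(\lambda,\cdot)\|$ on $\Lambda$. Put $b=2\kappa B$ and multiply every form of degree $j$, in the parameters and in $g$, by $b^{-j}$. This commutes with $M$ and shrinks distances by a factor between $1$ and $b^D$.

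We may therefore assume that $\|f\|\le1$, that the components of $M(\theta)$ of positive degree have norm at most $\frac12$, and that $\epsilon$ is below a constant depending on $M$. It also suffices to prove the last assertion with $3\epsilon$ in place of both occurrences of $\epsilon$.

Take $t$ from Corollary 2.7. Let $A$ be the constant of Proposition 2.4 for the constant function $K=2t+1$, where the known forms are the components of $g$ of positive degree. Put $\eta=\epsilon^{A(K+D)}$ and assume that $\|g-M(\theta)\|\le\eta$.

**The algorithm.** A *candidate* is a parameter $\omega=(\hat\lambda,\hat\Psi(g^*))$, where

- $\hat\lambda$ lies in an $\eta$-net of $\Lambda$;
- $g^*$ is a tuple of at most $A$ slices of the known forms;
- $\hat\Psi$ is a graded tuple of degrees $d_1,\dots,d_m$, with coefficients in $\eta\mathbb Z$ and $\|\hat\Psi\|\le\epsilon^{-A}$.

Let $B_\omega=\max(1,\|\hat\Psi(g^*)\|)$, so that $B_\omega\le\epsilon^{-A}$. Output all candidates satisfying
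$$\|M(\omega)-g\|\le\tfrac12(\epsilon/B_\omega)^t.\tag{2}$$
There are $(n/\epsilon)^{O(1)}$ candidates, and each is tested in polynomially many operations.

**Every output is correct.** We have $\eta\le\frac12\epsilon^{(A+1)t}\le\frac12(\epsilon/B_\omega)^t$. So (2) implies $\|M(\omega)-M(\theta)\|\le(\epsilon/B_\omega)^t$, and Corollary 2.7 applies.

**The list is nonempty.** Apply Proposition 2.4 with $\rho=\epsilon$, and put
$$\omega_s=(\lambda,\Psi(g^*,sz)),\qquad0\le s\le1.$$
The forms of $\omega_s$ have norm at most $1/\tau$.

For each component $M_j$ of positive degree, apply (b) to $(M_j(\lambda,y)-w_j)/(\kappa+1)$, where the variable $w_j$ stands for $g_j$. Substituting $sz$ for $Y$ does not increase norms. Components of degree zero take the same value at $\omega_s$ and $\theta$. Hence
$$\|M(\omega_s)-g\|\le(\kappa+1)\tau^K\qquad(0\le s\le1).\tag{3}$$

Round $\lambda$ to the net, and round the coefficients of $\Psi(\cdot,0)$ toward zero. This gives a candidate $\hat\omega$ with $\|\hat\omega-\omega_0\|=O(\eta)$ and $B_{\hat\omega}\le1/\tau$. The coefficients of $M$ are Lipschitz on $\Lambda$, and $\eta\le\tau^{K+D}$. By (1) and (3),
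$$\|M(\hat\omega)-g\|=O(\tau^K+\eta\tau^{-D})=O(\tau^{2t+1}).$$
Since $\tau\le\epsilon$ is small, this is at most $\frac12(\epsilon\tau)^t$. Thus $\hat\omega$ satisfies (2).

**The identifiable case.** Suppose that $3\epsilon\le\mathscr R(\theta)$. We claim that $\|\omega_0-\theta\|<2\epsilon$, which gives $\|\hat\omega-\theta\|<3\epsilon$.

By (a), we have $\|\omega_1-\theta\|<2\epsilon$. If the claim fails, then $\|\omega_s-\theta\|=2\epsilon$ for some $s$. By (3),
$$\|M(\omega_s)-M(\theta)\|\le(\kappa+2)\tau^K\le(\epsilon\tau)^t.$$
Corollary 2.7 gives $\theta'\sim\omega'$ with $\|\theta-\theta'\|+\|\omega_s-\omega'\|<\epsilon$. These two points are distinct and lie in the open ball of radius $3\epsilon$ about $\theta$, a contradiction. ∎

We can now state the main result.

**Theorem 2.9.** For every linearly closed polynomial family there are a constant $C$ and a deterministic algorithm with the following property. Let $B\ge1$, $0<\epsilon\le\frac12$ and $0<\delta<1$, and let $\theta=(\lambda,f)\in\Theta_n$ satisfy $\|f\|\le B$. The algorithm draws at most
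$$(B/\epsilon)^C\log(2n/\delta)$$
samples from $p_\theta$ and uses $\mathrm{poly}(n,B/\epsilon,\log(2/\delta))$ operations. With probability at least $1-\delta$ it outputs a nonempty list such that:

1. every member of the list lies in $\mathcal N(\theta,\epsilon)$;
2. if $\epsilon\le\mathscr R(\theta)$, some member is at distance less than $\epsilon$ from $\theta$.

This remains true if an adversary inspects the samples and replaces an $(\epsilon/B)^C$ fraction of them.

*Proof.* Take $N$ from Lemma 2.2. Estimate $M_1(\theta),\dots,M_N(\theta)$ entrywise using Lemma D.1, and apply Theorem 2.8. ∎

Any member of the list can serve as the estimate $\hat\theta$. Dividing $\epsilon$ by a fixed power of $n+1$ gives accuracy $\epsilon$ in the Euclidean norm, still at polynomial cost.

**Corollary 2.10.** Let $G$ be a group of isometries of $\Omega_n$. Suppose that $\|\theta'-\theta\|<R$ and $\omega'\sim\theta'$ together imply $\omega'\in G\theta'$. Then the algorithm, run with accuracy $\min(\epsilon,R)$, returns $\hat\theta$ within $\epsilon$ of $G\theta$.

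*Proof.* The witnesses in Definition 2.3 satisfy $\omega'=\gamma\theta'$ for some $\gamma\in G$. Hence $\|\hat\theta-\gamma\theta\|\le\|\hat\theta-\omega'\|+\|\theta'-\theta\|<\epsilon$. ∎

**Corollary 2.11.** Let $0<R\le\mathscr R(\theta)$. Suppose that a set $\Theta^\circ$ has a polynomial-time membership test, contains the ball of radius $R$ about $\theta$, and has its $R$-neighborhood inside $\Theta_n$. Then, at a cost also polynomial in $1/R$, one can find $\hat\theta\in\mathcal N(\theta,\epsilon)$ such that $\hat\theta$ and both witnesses $\theta',\omega'$ are valid.

*Proof.* Run the algorithm with accuracy $\min(\epsilon,R)$ and choose a member of the list in $\Theta^\circ$. One exists by part 2 of Theorem 2.9. ∎

**Remark.** Let $T$ be a $\frac1{2D}$-net of the unit sphere with at most $(1+4D)^n$ points, where $D$ bounds all degrees. Then $\|\cdot\|$ is within a factor $2$ of the operator norm. By Corollary 2.7 and Lemma D.1, a sample of size $(B/\epsilon)^C(n+\log(1/\delta))$ suffices for learning in that norm. One takes any valid parameter with $\|f\|\le B$ that fits the moment estimates. We claim no running time for this estimator.

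## 3 Gaussian Mixtures and Other High-Dimensional Families

This section contains three further learning theorems. The first concerns continuous mixtures, which need not be identifiable.

Fix $k$ and a compactly supported probability measure $\nu$ on $\mathbb R^s$. Consider
$$p_\theta=\sum_{i=1}^kw_i\int N(\mu_i,\Sigma_i(z))\,d\nu(z),\tag{4}$$
where each $\Sigma_i(z)$ is a polynomial of fixed degree whose coefficients are unknown symmetric matrices. The weights and means are also unknown.

**Theorem 3.1.** Suppose that the entries of the means and of the coefficient matrices are bounded by $B\ge1$, and that $\Sigma_i(z)\succeq I/B$ on the support of $\nu$. With $\mathrm{poly}(n,B/\epsilon,\log(2/\delta))$ samples and operations one can find, with probability $1-\delta$, a distribution of the form (4) within total variation distance $\epsilon$ of $p_\theta$.

The second theorem dispenses with moments. Let $U\subset\mathbb R^p\times\mathbb R^m$ be open, let $\chi:U\to\mathbb C$ be real-analytic, and let $\Lambda^*\subset U$ be compact and semi-algebraic. For $n\ge2$, let $\Omega_n$ now consist of the pairs $(\lambda,f)$ with $(\lambda,f(e_1))\in\Lambda^*$. An *analytic family* is one whose valid parameters satisfy
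$$(\lambda,f(u))\in U,\qquad\mathbb E\,e^{i\langle u,X\rangle}=\chi(\lambda,f(u))\qquad\text{for all }u\ne0.$$
Call two parameters equivalent if their functions $\chi(\lambda,f(u))$ agree near $e_1$. For valid parameters this is equality of distributions, by analytic continuation on $\mathbb R^n\setminus\{0\}$.

Mixtures and independent sums of Cauchy, elliptical stable and Student laws are examples. For them, the condition at $e_1$ puts the scalar parameters, and the locations and scales of the first coordinate, in a fixed compact range.

**Theorem 3.2.** Theorem 2.9 holds for every analytic family.

The third theorem concerns families that need not be closed under linear maps. Let $\Lambda$ and $\Xi$ be compact semi-algebraic sets, and put $\Theta_n=\Omega_n=\Lambda\times\Xi^n$, with the maximum norm. A family is *coordinatewise polynomial* if its members are determined by their moments and there are polynomials $M_\alpha$, independent of $n$, such that
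$$\mathbb E\,X_{i_1}^{\alpha_1}\cdots X_{i_r}^{\alpha_r}=M_\alpha(\lambda,\xi_{i_1},\dots,\xi_{i_r})$$
for all distinct $i_1,\dots,i_r$. Here $\sim$ is equality of distributions. Examples include mixtures of products of Gaussian, gamma or Bernoulli laws, factor analysis with a fixed number of factors, and noisy-OR networks with a fixed number of hidden causes.

**Theorem 3.3.** For every coordinatewise polynomial family there is a constant $C$ such that $\epsilon^{-C}\log(2n/\delta)$ samples and polynomially many operations suffice to find a valid $\hat\theta\in\mathcal N(\theta,\epsilon)$ with probability $1-\delta$.

We prove Theorem 3.1 next. Theorems 3.2 and 3.3 are proved in Appendix C.

### 3.1 Gaussian Mixtures

For an ordinary Gaussian mixture, let $\Lambda$ be the simplex of weights. On all of $\Omega_n$,
$$\sum_{j\ge0}M_j(\theta)(u)/j!=\sum_iw_i\exp\big(\langle\mu_i,u\rangle+\tfrac12u^\top\Sigma_iu\big).$$
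Exponentials of distinct polynomials without constant term are linearly independent.

Suppose that all weights are at least $R$ and that the pairs $(\mu_i,\Sigma_i)$ are at least $2R$ apart. Then Corollary 2.10 applies, with $G$ the group of permutations of the components. This recovers the high-dimensional learning theorem of [4], with a sample size logarithmic in $n$ for entrywise error.

*Proof of Theorem 3.1.* The family (4) is linearly closed and polynomial. Run Theorem 2.9 with accuracy $\gamma=c\epsilon/(nB)$, for a small constant $c$. Let $\hat\theta$ be an output, with witnesses $\theta'\sim\omega'$.

Moving a parameter by $\gamma$ changes each covariance by $O(n\gamma)\le1/(4B)$ in Frobenius norm. Thus $\theta'$ is valid, with covariances at least $I/(2B)$.

We show that $\omega'$ also defines a mixture. Denote its components by $w_j',\mu_j',\Sigma_j'(z)$, and fix a unit vector $u$. The entire function
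$$\phi(t)=\sum_jw_j'e^{it\langle\mu_j',u\rangle}\int e^{-t^2u^\top\Sigma_j'(z)u/2}\,d\nu(z)$$
has the same Taylor series as the characteristic function of $p_{\theta'}$ along $u$. Hence $|\phi(t)|\le e^{-t^2/(4B)}$ for real $t$.

By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $t$ with $\cos(t\langle\mu_j',u\rangle)\ge\frac12$ for all $j$. Taking real parts at these $t$ gives
$$\tfrac12w_j'\int e^{-t^2u^\top\Sigma_j'(z)u/2}\,d\nu(z)\le e^{-t^2/(4B)}.$$
If $w_j'>0$, this forces $u^\top\Sigma_j'(z)u\ge1/(2B)$ on the support of $\nu$. Since $u$ was arbitrary, the components of $\omega'$ with positive weight define a mixture. It has the same characteristic function as $p_{\theta'}$, so it equals $p_{\theta'}$.

Delete the components of $\hat\theta$ of weight less than $\gamma$, and renormalize to obtain $\hat p$. Every remaining component has positive weight in $\omega'$, so its covariances are at least $I/(4B)$.

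By Pinsker's inequality, two Gaussians with covariances at least $I/(4B)$, whose parameters differ entrywise by $O(\gamma)$, are at total variation distance $O(nB\gamma)$. Comparing $p_\theta$ with $\theta'$ and $\hat p$ with $\omega'$, we find that both are within $O(nB\gamma)$ of $p_{\theta'}$. ∎

### 3.2 Coordinate Projections Are Not Enough

The reduction in [4] uses only coordinate projections. One might therefore hope that closure under these suffices. The next example shows that it does not, once parameters are attached to pairs of coordinates.

**Proposition 3.4.** There is a family of Gaussians on $\mathbb R^n$, $n\ge1$, with bounded parameters attached to coordinates and to pairs of coordinates, such that:

1. its moments are polynomials in the parameters, and these polynomials do not depend on $n$;
2. it is closed under deleting and permuting coordinates;
3. finding $\hat\theta\in\mathcal N(\theta,\frac14)$ with probability $\frac23$ takes $\Omega(2^{2^n})$ samples, even when $\mathscr R(\theta)\ge1$.

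*Proof.* The parameters are labels $a_i\in\{0,1,2\}$, numbers $\xi_i\in[0,1]$, and the adjacency matrix $q$ of a graph. Loops are allowed, and each vertex has at most two neighbors other than itself. Let $p_\theta=N(a,\Sigma)$, where $\Sigma_{ii}=1+q_{ii}(1+\xi_i)$ and, for $i\ne j$,
$$\Sigma_{ij}=\Sigma_{ji}=\begin{cases}q_{ij}(2+\xi_j-\xi_i^2)/10,&a_j\equiv a_i+1\pmod3,\\ q_{ij}/10,&a_j=a_i.\end{cases}$$
Diagonal dominance gives $\Sigma\succeq0.4I$. Interpolation in the labels makes each entry a fixed polynomial, which proves part 1. Part 2 is immediate.

Take $a_i\equiv i\pmod3$, and let $q$ be the path $1,\dots,n$ with a loop at $n$. The distribution determines $a$, $q$, $\xi_n$ and every $\xi_{i+1}-\xi_i^2$, so it determines $\xi$. Thus $\mathscr R(\theta)\ge1$, and $\mathcal N(\theta,\frac14)$ is an ordinary open ball.

Now compare $\xi=0$ with $\xi_i=2^{-2^{i-1}}$. The two balls are disjoint, because the values of $\xi_1$ differ by $\frac12$. The covariances differ only in the entry $(n,n)$, and there by $2^{-2^{n-1}}$. The Kullback–Leibler divergence is therefore $O(2^{-2^n})$, and Pinsker's inequality gives part 3. ∎

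## 4 Conclusion and Discussion

The general learnability theorem of Belkin and Sinha extends to high dimension for families closed under linear maps and for coordinatewise families. In both cases the dimension enters the entrywise sample complexity only through $\log n$. This factor is already necessary for the mean of a standard Gaussian. Proposition 3.4 shows that some hypothesis beyond polynomiality is needed.

There are two main limitations. First, the exponents depend on the family and are very large, so the algorithms are not practical. Second, the output of Theorem 2.9 need not be a valid parameter in general. Corollary 2.11 and Theorem 3.1 remove this defect in two settings. It would be interesting to know for which constraint sets a valid output can always be found, and whether the estimator in operator norm can be computed in polynomial time.

## References

[1] M. Bafna, J.-T. Hsieh, P. Kothari, J. Xu. Polynomial-time power-sum decomposition of polynomials. FOCS 2022.

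[2] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.

[3] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2003.

[4] M. Belkin, K. Sinha. Polynomial learning of distribution families. FOCS 2010. arXiv:1004.4864.

[5] A. Bhattacharyya. Polynomial decompositions in polynomial time. ECCC TR14-018, 2014.

[6] A. Bik, J. Draisma, R. Eggermont, A. Snowden. The geometry of polynomial representations, arXiv:2105.12621; Uniformity for limits of tensors, arXiv:2305.19866.

[7] A. Blatter, J. Draisma, E. Ventura. Implicitisation and parameterisation in polynomial functors. arXiv:2206.01555.

[8] S. Dasgupta. Learning mixtures of Gaussians. FOCS 1999.

[9] I. Diakonikolas, D. Kane, V. Kontonis, S. Liu, N. Zarifis. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. arXiv:2404.00529.

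[10] J. Draisma. Topological Noetherianity of polynomial functors. *J. Amer. Math. Soc.* 32 (2019).

[11] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15 (1986).

[12] J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.* 37 (2008).

[13] J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4 (1967).

[14] M. Hardt, E. Price. Tight bounds for learning a mixture of two Gaussians. STOC 2015.

[15] C. Hillar, S. Sullivant. Finite Gröbner bases in infinite dimensional polynomial rings and applications. *Adv. Math.* 229 (2012).

[16] A. Kalai, A. Moitra, G. Valiant. Efficiently learning mixtures of two Gaussians. STOC 2010.

[17] A. Kalavasis, P. Kothari, S. Li, M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.

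[18] D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543.

[19] A. Liu, A. Moitra. Settling the robust learnability of mixtures of Gaussians. STOC 2021.

[20] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.

# Appendix

## A Some Linearly Closed Families of Distributions

Below, $\ell,\ell_0,\ell_1$ are linear forms in $u$, $q$ is a quadratic form, $f_j$ is a form of degree $j$, and $a$ is a scalar. In the latent Gaussian model, $\ell_z$ and $q_z$ are polynomials of fixed degree in $z$, and $Z$ comes from a compactly supported polynomial family of fixed dimension.

| Polynomial family | $\mathbb E\,e^{\langle u,X\rangle}$ |
|---|---|
| Gaussian | $e^{\ell+q/2}$ |
| Variance-gamma, including Laplace | $e^{\ell_0}(1-\ell_1-q/2)^{-a}$ |
| Skew-normal | $\mathbb E\,e^{\ell_0+W\ell_1+q/2}$, with $W$ half-normal |
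| Gram–Charlier | $(1+f_3+\dots+f_d)\,e^{\ell+q/2}$ |
| Latent Gaussian | $\mathbb E\,e^{\ell_Z+q_Z/2}$ |

Each function converges near $u=0$, and its homogeneous parts are polynomials in the parameters. Both properties are preserved by convex combinations and products, and hence by mixtures and independent sums.

Elliptical stable laws have characteristic function $e^{i\ell-q^{a/2}}$, with $a=1$ giving the Cauchy law. Student laws have characteristic function
$$e^{i\ell}\,\frac{(aq)^{a/4}K_{a/2}(\sqrt{aq})}{2^{a/2-1}\Gamma(a/2)},$$
where $K_{a/2}$ is the modified Bessel function. Both expressions are analytic where $a,q>0$.

## B Proof of Proposition 2.4

Keep $D$ fixed, and let $m_j$ be the number of components of $f$ of degree $j$. We use lexicographic induction on $(m_D,\dots,m_1)$, proving the statement simultaneously for all degree lists of $g$ and all $K$.

If $f$ is empty, take $g^*=g$, $r=0$ and $\tau=\rho$. Let $A$ be the larger of $K(0)$ and the length of $g$.

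Otherwise, order $f$ so that $f_1$ has the largest degree, $d$. Let $y_1$ be the variable standing for $f_1$, and let $\partial=\partial/\partial y_1$.

**Two smaller problems.** Put $f^-=(f_2,\dots,f_m)$. Given $v_1,\dots,v_D\in T$, form two more tuples:

- $g^+$ consists of $g$ and all slices of its components along words in $v_1,\dots,v_D$;
- $f^+$ consists of $f^-$ and all slices of $f_1,\dots,f_m$ along nonempty words in $v_1,\dots,v_D$.

We list one slice for each word, so the degree lists do not depend on the $v_i$. Both $f^-$ and $f^+$ have one fewer component of degree $d$ than $f$, and none of higher degree.

By induction there is a constant $A^-$ for $(g,f^-)$ and the function $K(r+1)+1$. There is also a constant $A^+$ for $(g^+,f^+)$ and the function $(D+1)(K(r)+1)$. Define
$$L=2A^+(D+1)\max_{r\le A^+}K(r)+4,\qquad A=(A^-+1)L^D,$$
$$\sigma_0=\rho^{A^-+1},\qquad\sigma_{j+1}=\sigma_j^L.$$
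Thus $\sigma_D=\rho^A$.

Call $F$ a *$\sigma$-relation* if it is real and graded of degree at most $D$, with $\|F\|\le1$ and $\|F(g,f)\|\le\sigma$. Note that $\|\partial F\|\le D\|F\|$.

**Case 1: for every $j<D$ and every $\sigma_{j+1}$-relation $H$, the polynomial $\partial H/D$ is a $\sigma_j$-relation.**

Here we declare $f_1$ free. Apply the induction hypothesis to $(g,f^-)$ and $\rho$, obtaining $\tau,g^*,z^-,\Psi^-$. Put $z=(f_1,z^-)$ and $\Psi=(Y_1,\Psi^-)$, and let $r$ be the length of $z$. Property (a) is immediate, as are the bounds on $\tau$ and on the number of components.

For (b), let $F$ be a $\sigma_D$-relation. The case assumption gives $\|(\partial^iF)(g,f)\|\le D^D\sigma_0$ for $0\le i\le D$. Taylor's formula in $y_1$ then gives
$$\|F(g,Y_1,f^-)\|=\Big\|\sum_i\frac{(\partial^iF)(g,f)}{i!}(Y_1-f_1)^i\Big\|\le8D^D\sigma_0\le\rho^{A^-}.$$

Write $F=\sum_{i\le D}F_iy_1^i$. Each $F_i$ is graded, with $\|F_i\|\le1$ and $\|F_i(g,f^-)\|\le\rho^{A^-}$. Applying (b) for the smaller problem to each $F_i$, we obtain
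$$\|F(g,\Psi(g^*,Y))\|\le(D+1)\tau^{K(r)+1}\le\tau^{K(r)}.$$

**Case 2: for some $j<D$, with $\sigma=\sigma_j$, there is a $\sigma^L$-relation $H$ such that the form $h=(\partial H)(g,f)$ has norm greater than $D\sigma$.**

Here we solve for $f_1$.

*Step 1: a point where $h$ is large.* If $h$ has degree $k\ge1$, choose $v_1,\dots,v_k\in T$ attaining its norm. The polarization identity is
$$\tilde h(v_1,\dots,v_k)=\frac1{2^kk!}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,h\Big(\sum_is_iv_i\Big).$$
It shows that some $x=\frac1k\sum_is_iv_i$ satisfies
$$|h(x)|\ge(k!/k^k)\|h\|\ge3^{-D}\sigma.$$
If $h$ is constant, take $x=0$. Complete the list $v_1,\dots,v_D$ arbitrarily, and use it to define $g^+$ and $f^+$.

*Step 2: shifting by $x$.* A form $e$ of degree $l\le D$ has the expansion
$$e(x+u)=\sum_{a=0}^l\binom la\tilde e(x,\dots,x,\underbrace{u,\dots,u}_a),\tag{5}$$
whose $a$-th term has norm at most $\binom la\|e\|$.

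When $e$ is a component of $g$ or $f$, this expresses $e(x+u)$ as an affine polynomial $P_e$ in $(g^+,f^+,f_1)$. We have $\|P_e\|\le2^D$, and the constant term of $P_e$ is $e(x)$. The variable $y_1$ occurs only in $P_{f_1}$, with coefficient $1$.

Substitute the $P_e$ into $H$ and take the graded part of degree $d$. All variables have positive weight and $y_1$ has weight $d$, so $y_1$ can occur in this part only by itself. By the chain rule its coefficient is $h(x)$. The part is therefore $h(x)y_1+Q$, where $Q$ is graded of degree $d$, does not involve $y_1$, and has norm at most $2^{D^2}$.

It follows that $h(x)f_1+Q(g^+,f^+)$ is the term of degree $d$ in (5) for $e=H(g,f)$. Its norm is thus at most $2^D\sigma^L$. Put $\Gamma=(-Q/h(x),y_2,\dots,y_m)$. Since $\sigma\le10^{-D^2}$, we get
$$\|\Gamma\|\le\sigma^{-2},\qquad\|f-\Gamma(g^+,f^+)\|\le\sigma^{L-2}.\tag{6}$$

*Step 3: induction.* Apply the induction hypothesis to $(g^+,f^+)$, with $\sigma^2$ in place of $\rho$. We obtain $\tau_+\in[\sigma^{2A^+},\sigma^2]$ and $g^*,z,\Psi^+$. The tuple $g^*$ includes $g^+$ and consists of slices of components of $g$. Together, $g^*$ and $z$ have at most $A^+\le A$ components.

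Put $\tau=\tau_+^{D+1}$, and define $\Psi$ by composition, so that
$$\Psi(g^*,Y)=\Gamma\big(g^+,\Psi^+(g^*,Y)\big).$$
Then $\rho^A\le\sigma^L\le\tau\le\rho$. By (1), we have $\|\Psi\|\le\sigma^{-2}\tau_+^{-D}\le1/\tau$.

The errors in the smaller problem are at most $\tau^{K(r)+1}$. The choice of $L$ gives $\sigma^{L-2}\le\frac12\tau^{K(r)}$. By (1) and (6),
$$\|f-\Psi(g^*,z)\|\le\sigma^{L-2}+D2^D\sigma^{-2}\tau^{K(r)+1}\le\tau^{K(r)}.$$
This proves (a).

For (b), let $F$ be a $\sigma_D$-relation, and hence a $\sigma^L$-relation. Let $F^+$ be obtained from $\sigma^{2D}F$ by substituting $\Gamma$ for the variables standing for $f$. It is graded of degree at most $D$. By (1) and (6), we have $\|F^+\|\le1$ and
$$\|F^+(g^+,f^+)\|\le\sigma^L+D2^D\sigma^{L-2}\le\sigma^{L-3}\le(\sigma^2)^{A^+}.$$
Property (b) for the smaller problem therefore gives
$$\|F(g,\Psi(g^*,Y))\|\le\sigma^{-2D}\tau^{K(r)+1}\le\tau^{K(r)}.\qquad∎$$

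## C Proofs of Theorem 3.2 and Theorem 3.3

**Proof of Theorem 3.2.** We use Taylor coefficients of the characteristic function at $e_1$ in place of moments.

*Step 1: a finite system.* For $v\in\mathbb R^{n-1}$ write
$$f_i(1,v)=f_i(e_1)+\sum_{a=1}^{d_i}f_{ia}(v),$$
where $f_{ia}$ is a form of degree $a$. Take as the new parameter $\theta^*=(\lambda^*,(f_{ia}))$, with $\lambda^*=(\lambda,f(e_1))\in\Lambda^*$. This is a bijection onto a parameter space of the kind used in Section 2. It changes distances by bounded factors.

Expand $\phi(s,v)=\chi\big(\lambda,(s^{d_i}f_i(1,v))_i\big)$ about $(1,0)$:
$$\phi(s,v)=\sum_{b,j\ge0}(s-1)^bM_{bj}(\theta^*)(v).$$
Each $M_{bj}$ is a graded polynomial of degree $j$ in the $f_{ia}$. Its coefficients are analytic in $\lambda^*$ and do not depend on $n$. Two parameters are equivalent exactly when all these forms agree.

Frisch's theorem [13] states that the ring of germs of real-analytic functions along a compact semi-analytic set is Noetherian. Apply it to $\Lambda^*\times\Lambda^*$ and argue as in Lemma 2.2. Finitely many real and imaginary parts of the $M_{bj}$ then form a system $M$ that defines the equivalence. By Theorem 2.8, it remains to estimate $M(\theta^*)$ entrywise to accuracy $\eta=(\epsilon/B)^{O(1)}$.

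*Step 2: estimation.* Each entry is a constant multiple of the real or imaginary part of a partial derivative of $\phi$ at $(1,0)$, of order at most a constant $k$. Restrict $\phi$ to the at most $k$ variables involved. Within distance $c/B$ of $(1,0)$, the argument of $\chi$ stays in a fixed compact subset of $U$. The derivatives of $\phi$ of order at most $k+1$ are therefore $O(B^{k+1})$ there.

A finite difference with step $h$, computed from values known within $\zeta$, has error $O(B^{k+1}h+\zeta h^{-k})$. Take $h=c\eta/B^{k+1}$ and $\zeta=c\eta h^k$, with $c$ small.

The value $\phi(s,v)$ is the characteristic function of $X$ at $(s,sv)$, and we need polynomially many such values. By Hoeffding's inequality, $O(\zeta^{-2}\log(2n/\delta))$ samples estimate all of them within $\zeta/2$, with probability $1-\delta$. Corrupting a $\zeta/4$ fraction of the samples adds error at most $\zeta/2$. ∎

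**Proof of Theorem 3.3.** The choice of a basis of maximal volume in Step 2 follows an idea of [12].

*Step 1: finitely many moments.* In the variables $(\lambda_i,\xi_i,\lambda_i',\xi_i')_{i\le n}$, let $I_n$ be the ideal generated by all differences
$$M_\alpha(\lambda_{i_1},\xi_{i_1},\dots,\xi_{i_r})-M_\alpha(\lambda'_{i_1},\xi'_{i_1},\dots,\xi'_{i_r})$$
with distinct indices. Increasing maps $[k]\to[n]$ send $I_k$ into $I_n$.

Every chain with this property stabilizes [15, Theorems 2.19 and 3.6]. That is, for some $n_0$, each $I_n$ with $n\ge n_0$ is generated by images of $I_1,\dots,I_{n_0}$. Each of these ideals is generated by finitely many of the differences. Set all $\lambda_i=\lambda$ and $\lambda_i'=\lambda'$. We obtain an $N$, independent of $n$, such that the moments of order at most $N$ determine the distribution.

*Step 2: anchors.* Let $\psi(x)\in\mathbb R^L$ list the monomials in $x$ up to a fixed large degree. Then each $M_\alpha$ of order at most $N$ is multilinear in the vectors $\psi(\xi_{i_a})$. A *block* is a set of $L$ indices. Given points $x_1,\dots,x_n$, a block $S$ *covers* $x$ if
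$$\psi(x)=\sum_{i\in S}c_i\psi(x_i)\qquad\text{with all }|c_i|\le1.$$

Suppose that $n>NL$. Among the $\psi(x_i)$, choose a basis of their span of maximal volume, and pad it to a block. By Cramer's rule this block covers every $x_i$. Remove it and repeat, until there are $N$ disjoint blocks. Call their indices *anchors*. Every block covers the point of every non-anchor. For each of the finitely many $n\le NL$, call all indices anchors and omit the covering conditions below.

Consider an expression multilinear in $\psi(x_{i_1}),\dots,\psi(x_{i_r})$, with $r\le N$ distinct indices. Each non-anchor among them can be assigned its own block containing none of $i_1,\dots,i_r$. Expanding in these blocks gives the following rule.

> $(*)$ Any chosen non-anchor arguments can be replaced by anchors, keeping all indices distinct. The result is a combination of at most $L^N$ terms with coefficients in $[-1,1]$.

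*Step 3: the lower bound.* Suppose that the moments of order at most $N$ of $\theta=(\lambda,\xi)$ and $\omega=(\lambda',\xi')$ agree within $\eta$. Apply Step 2 to the pairs $x_i=(\xi_i,\xi_i')$. Differences of moments are multilinear in the $\psi(x_i)$.

Let $c$ collect $\lambda$, $\lambda'$ and the anchor points. It ranges over a fixed compact semi-algebraic set. Let $E(c)$ be the largest absolute difference of moments of order at most $N$ that involve only anchors. Let $W(c)\subset\Xi^2$ be the set of points covered by every block. Consider the following statement $\Pi(\epsilon,\eta)$.

> If $E(c)\le\eta$, there is a $c^0$ with $E(c^0)=0$ and $\|c-c^0\|<\epsilon/2$ such that every point of $W(c)$ is at distance less than $\epsilon/2$ from $W(c^0)$.

For each $\epsilon$ this holds for some $\eta>0$. Otherwise take counterexamples $c_k$ with $E(c_k)\to0$, and pass to a subsequence converging to some $c^0$. Then $E(c^0)=0$. The graph of $W$ is compact, so this $c^0$ works for all large $k$, a contradiction. By Lemma 2.5 we may take $\eta=\epsilon^t$.

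Move $c$ to $c^0$, and move each non-anchor point to a nearest point of $W(c^0)$. By $(*)$, all differences of moments of order at most $N$ now vanish. Step 1 gives $\omega\in\mathcal N(\theta,\epsilon)$.

*Step 4: the algorithm.* Estimate all moments of order at most $N$ within $\eta$, as in Lemma D.1. We now use Step 2 for the points $\xi_i$. Enumerate all choices of blocks, and all choices of $\hat\lambda$ and of the anchor points from $\eta$-nets.

For each choice and each non-anchor $i$, search the net of $\Xi$ for a point $\hat\xi_i$ minimizing the larger of two errors:

- the error in the $N$ covering equations, with coefficients chosen from an $\eta$-grid in $[-1,1]$;
- the misfit to the estimated moments that involve $i$ and otherwise only anchors.

Among the polynomially many parameters so constructed, output one with the best fit to all the estimates.

Consider the correct blocks and the net points nearest to the true values. Each minimum is then $O(\eta)$, since the net point nearest to $\xi_i$ achieves this bound. We claim that the resulting parameter has all moments of order at most $N$ within $O(\eta)$ of the true ones.

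Fix one such moment. First restore the true $\lambda$ and anchor points, at cost $O(\eta)$. Then replace $\hat\xi_i$ by $\xi_i$, one index at a time, at most $N$ times. Each change is multilinear in the other arguments, which are anchors or are covered up to error $O(\eta)$. By $(*)$, the change is $O(\eta)$ plus a bounded combination of changes in moments involving only $i$ and anchors. Each of those is $O(\eta)$, which proves the claim.

The output therefore also has all these moments within $O(\eta)$ of the true ones. Take $\eta$ to be a small multiple of $\epsilon^t$ and apply Step 3. ∎

## D Moment Concentration

We use the standard median-of-means estimator.

**Lemma D.1.** Fix a linearly closed polynomial family and an integer $N$. Let $\|f\|\le B$, where $B\ge1$, and let $0<\eta<1$. From
$$O\big(B^{2N}\eta^{-2}\log(2|T|/\delta)\big)$$
samples one can estimate all the numbers $\mathbb E\prod_{a\le j}\langle v_a,X\rangle$, for $j\le N$ and $v_a\in T$, within $\eta$ with probability $1-\delta$. A fraction $c\eta^2B^{-2N}$ of the samples may be corrupted, for a constant $c>0$.

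*Proof.* The second moment of each product is at most $\|M_{2j}(\theta)\|$, which is $O(B^{2N})$ by (1). Split the sample into groups of size $b=O(B^{2N}\eta^{-2})$. By Chebyshev's inequality, each group mean is accurate within $\eta$ with probability at least $0.9$.

Take $O(\log(2|T|/\delta))$ groups. By Hoeffding's inequality and a union bound, with probability $1-\delta$ at least $80\%$ of the groups are accurate for each of the at most $N|T|^N$ products. Corrupting a fraction $1/(10b)$ of the samples affects at most $10\%$ of the groups. The median of the group means is then accurate for every product. ∎
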